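\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}{\medskip\noindent\textbf{Remark.} }

\title{Free Energy of Extensively Many Copies of Spherical Spin Glasses with Constrained Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

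\begin{document}

\begin{abstract}
The free energy of $n$ copies of a spherical spin glass with constrained overlaps is known for fixed $n$, by work of Ko and of H.-B.~Chen. We allow $n$ to be proportional to the dimension $N$. For constraints of bounded operator norm, we prove a Parisi-type formula with error $O((\log N/N)^{1/12})$ per spin, uniformly in $n$. It eliminates all interactions of degree at least three, even or odd, and leaves a matrix integral with only linear and quadratic terms. For $n\sim\alpha N$ orthogonal copies with a common mixture and no quadratic term, we compute the limit in terms of rectangular spherical integrals. For every $\alpha\in(0,1]$, this limit is strictly smaller at low temperature than the value for fixed $n$.
\end{abstract}

\maketitle

\section{Introduction}

The formula of Crisanti and Sommers \cite{CS} for the free energy of the spherical mixed $p$-spin model was established by Talagrand \cite{Tal} for even mixtures and by W.-K.~Chen \cite{WKC} in general. Panchenko and Talagrand \cite{PT} gave an upper bound for $n$ copies of the model whose mutual overlaps are prescribed by a matrix $Q$, and Ko \cite{Ko} showed that for even mixtures this bound is the limit. H.-B.~Chen \cite{HBC} recently identified the limit without any convexity assumption, which covers odd interactions. In all these results $n$ is fixed while the dimension $N$ tends to infinity.

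Here we study the regime in which $n$ is comparable to $N$, or larger. A basic example is the sum of a random cubic form over the vectors of an orthonormal basis. The results we know of for growing $n$ concern the $2$-spin model, whose partition function is a spherical integral. Husson and Ko \cite{HK} treated $n=o(N)$, and Guionnet and Zeitouni \cite{GZ} found the asymptotics of spherical integrals of extensive rank.

We prove three results. Theorem~\ref{theo:main} is a variational formula for the free energy, with an error that is uniform in $n$. It allows odd interactions and a different mixture for each copy. It applies to every constraint of bounded operator norm, and a version of it applies to polynomially many copies. The formula contains a finite-$N$ matrix integral, whose limit we do not compute in general. Theorem~\ref{theo:limit} computes the limit for $n\sim\alpha N$ orthogonal copies with a common mixture of degrees $p\ge3$. Theorem~\ref{theo:strict} shows that in this case the formula for fixed $n$ gives the wrong value at low temperature, however small $\alpha>0$ is.

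Our strategy is the one used by Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} for spins of fixed dimension. On a space with a transitive symmetry the free energy is concave in the covariance, and concavity together with concentration of the overlap yields a variational formula. We also use the idea of Aronow and Lopatto \cite{AL}, developed in \cite{Ho,BM,BCHIM}, of applying the Brascamp--Lieb inequality conditionally on a sampled configuration. The obstacle at $n\asymp N$ is that the overlap matrix does not concentrate in the normalized Hilbert--Schmidt norm, even in the absence of disorder: it has $n^2$ entries that fluctuate at scale $N^{-1/2}$. Our main new step is a sub-Gaussian estimate that controls a whole column of the overlap in the supremum norm, at a cost of only $\log n$. Applied to a nonlinear function of the column, it gives the concentration needed for interactions of degree at least three.

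For related work on models with vector spins or several spheres, see \cite{PVS,KoCS,AZ,CM}.

\section{Model Description}

Let $n\ge1$ and $N\ge2$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm of vectors or matrices, and $A\le B$ if $B-A$ is positive semidefinite. A configuration is an $N\times n$ matrix $\sigma$ whose columns $\sigma(1),\dots,\sigma(n)$ have norm $\sqrt N$. We put $\hs_j=\sigma(j)/\sqrt N$ and $R(\sigma,\tau)=\sigma^\trans\tau/N$.

Let $Q$ be an $n\times n$ positive semidefinite matrix with unit diagonal and rank at most $N$. The group $O(N)$ acts transitively on
\[
\Sigma=\{\sigma : R(\sigma,\sigma)=Q\},
\]
and we let $\lambda$ be the invariant probability measure on $\Sigma$. Given i.i.d.\ standard Gaussians $g_{i_1,\dots,i_p}$, shared by all the copies, set
\[
H_{N,p}(y)=\frac{1}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}y_{i_1}\cdots y_{i_p},\qquad
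H_N(\sigma)=\sum_{j\le n}\sum_{p\ge2}\beta_p(j)H_{N,p}(\sigma(j)).
\]
The free energy per spin is
\[
F_N=\frac1{nN}\,\E\log\int_\Sigma \exp H_N(\sigma)\,d\lambda(\sigma).
\]
As in \cite{HBC}, the constraint is exact and $\lambda$ is normalized. For fixed $n$, invertible $Q$ and no external field, the quantity computed in \cite{Ko} is $\lim_N nF_N+\frac12\log\det Q$.

Fix an integer $d\ge0$ and a constant $K\ge1$. We assume that $\beta_p(j)\ge0$ and
\begin{equation}\label{eq:hyp}
\sum_{p\ge2}2^p\max_{j\le n}\beta_p(j)^2\le K,\qquad
\sum_{j\le n}(\hs_j,y)^{2d}\le K\quad\text{for all }\sigma\in\Sigma,\ |y|\le1,
\end{equation}
with the convention $0^0=1$. The second condition depends only on $Q$. For $d=0$ it says that $n\le K$. For $d=1$, the main case, it says that $\|Q\|_{\op}\le K$. In general, averaging over unit vectors $y$ gives $n\le KN^d$, and this order is attained by Gram matrices of independent uniform unit vectors. Throughout, $L$ denotes a constant that depends only on $d$ and $K$.

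Write $H_N=H^{\rm low}+H^{\rm high}$, where $H^{\rm low}$ collects the degrees $p\le 2d$. Thus $H^{\rm low}=0$ if $d=0$, and $H^{\rm low}$ is the quadratic term if $d=1$. For an $n\times n$ matrix $A$, define
\[
\xi_{ij}(t)=\sum_{p>2d}\beta_p(i)\beta_p(j)t^p,\qquad
\Xi(A)=\sum_{i,j\le n}\xi_{ij}(A_{ij}),\qquad
\xi'(A)=\big(\xi_{ij}'(A_{ij})\big)_{i,j\le n},
\]
where $\beta_1=0$. The covariance of $H^{\rm high}$ is $N\Xi(R(\sigma,\tau))$. By \eqref{eq:hyp},
\begin{equation}\label{eq:xibounds}
|\xi_{ij}'(t)|\le Lt^{2d}\ \text{ for }|t|\le1,\qquad |\Xi(R(\sigma,\tau))|\le Ln,\qquad \tr\xi'(Q)\le Ln .
\end{equation}
By the Schur product theorem, $0\le A\le B\le Q$ implies $0\le\xi'(A)\le\xi'(B)$ and $0\le\Xi(A)\le\Xi(B)$.

\subsection{A Formula Uniform in the Number of Copies}

Let $\Pi$ be the set of step paths $q$ given by $q(x)=q_k$ for $x_{k-1}<x\le x_k$, where $r\ge0$,
\begin{equation}\label{eq:path}
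0=x_{-1}<x_0<\dots<x_r=1,\qquad 0=q_{-1}\le q_0\le\dots\le q_r,
\end{equation}
and the $q_k$ are symmetric $n\times n$ matrices. Let $\Pi_Q$ consist of the paths with $q_r\le Q$. Integrals of paths are over $(0,1]$.

Given $q\in\Pi$, let $z_0,\dots,z_r$ be independent $N\times n$ matrices, where $z_k$ has i.i.d.\ centered Gaussian rows with covariance $q_k-q_{k-1}$. For a continuous function $f$ on $\Sigma$, define recursively
\begin{equation}\label{eq:rec}
X_r(f)=\log\int_\Sigma e^{f}\,d\lambda,\qquad
X_k(f)=\frac1{x_k}\log\E\exp x_kX_{k+1}\big(f+(z_{k+1},\cdot)\big),
\end{equation}
and set
\[
\Psi_N(q)=\frac1{nN}\,\E X_0\big(H^{\rm low}+(z_0,\cdot)\big)-\frac{(q_r,Q)}{2n}.
\]
Refining the partition in \eqref{eq:path} does not change $\Psi_N(q)$. For $\pi\in\Pi_Q$ and $q\in\Pi$, let
\[
\sP_N(\pi,q)=\Psi_N(q)+\frac1{2n}\int\Big((q,\pi)-\Xi(\pi)+\Xi(Q)\Big).
\]

\begin{theo}\label{theo:main}
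For all $n$, $N$, $Q$ and $(\beta_p(j))$ satisfying \eqref{eq:hyp},
\begin{equation}\label{eq:hopf}
\Big|F_N-\inf_{\pi\in\Pi_Q}\sup_{q\in\Pi}\sP_N(\pi,q)\Big|\le L\Big(\frac{\log N}{N}\Big)^{1/12}.
\end{equation}
If moreover $\beta_p(j)=0$ for all odd $p>2d$ and all $j$, then
\begin{equation}\label{eq:parisi}
\Big|F_N-\inf_{\pi\in\Pi_Q}\sP_N\big(\pi,\xi'(\pi)\big)\Big|\le L\Big(\frac{\log N}{N}\Big)^{1/12}.
\end{equation}
\end{theo}

\rem For $d=0$, \eqref{eq:parisi} is a finite-size form of the theorem of \cite{Ko} at zero field, and \eqref{eq:hopf} corresponds to the formula of \cite{HBC}. For $d=1$, the quadratic term cannot be moved from $\Psi_N$ into $\Xi$ in \eqref{eq:hopf}; see the end of Section~\ref{sec:strict}.

\rem If $d\ge1$, then by H\"older's inequality and \eqref{eq:hyp}, an external field $\sum_jh(j)\sum_i\sigma_i(j)$ changes $F_N$ by at most $\max_j|h(j)|\,(K/n)^{1/(2d)}$. A bounded field is therefore irrelevant when $n\to\infty$, which is why we omit it.

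\subsection{The Limit for Orthogonal Copies}

Now suppose that
\begin{equation}\label{eq:frames}
Q=I,\qquad \beta_p(j)=\beta_p\ \text{ for all }j,\qquad \beta_2=0,\qquad 0<\sum_{p\ge3}2^p\beta_p^2<\infty,
\end{equation}
where the $\beta_p$ do not depend on $N$. Then \eqref{eq:hyp} holds with $d=1$, and $H^{\rm low}=0$. Put $\xi(t)=\sum_p\beta_p^2t^p$ and $\theta(t)=t\xi'(t)-\xi(t)$. Let $n\le N$ and $n/N\to\alpha\in(0,1]$.

Let $\cM$ be the set of probability measures $\nu$ on $[0,\infty)$ with finite second moment $m_2(\nu)$, and let $c\cdot\nu$ be the image of $\nu$ under multiplication by $c$. We write $W_1,W_2$ for the Wasserstein distances. For an $N\times n$ matrix $A$, let $\nu_A$ be the empirical distribution of the $n$ singular values of $A/\sqrt N$. We need two known results.

First, if $z$ has i.i.d.\ standard Gaussian entries, then $\nu_z$ satisfies a large deviation principle in the weak topology at speed $nN$ \cite{HP}. The rate function is infinite outside $\cM$, and on $\cM$ it equals
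\[
I_\alpha(\nu)=\frac{m_2(\nu)}2-(1-\alpha)\int\log t\,d\nu(t)-\frac\alpha2\iint\log|t^2-u^2|\,d\nu(t)d\nu(u)-c_\alpha,
\]
where $c_\alpha$ is chosen so that $\inf I_\alpha=0$.

Second, consider the rectangular spherical integral
\[
J_N(A,B)=\frac1{nN}\log\int_{O(N)}\int_{O(n)}\exp(A,UBV)\,dV\,dU .
\]
Suppose that $\nu_{A_N}$ and $\nu_{B_N}$ are supported in a fixed compact subset of $(0,\infty)$ and converge weakly to measures $\mu$ and $\nu$ with bounded densities. Guionnet and Huang \cite[Theorem 1.1]{GH} proved that $J_N(A_N,B_N)$ then converges to a limit $J_\alpha(\mu,\nu)$. Up to rescaling, this limit is the explicit variational expression (1.5) of their paper. By \eqref{eq:Jlip} below, $J_\alpha$ has a unique $W_2$-continuous extension to $\cM\times\cM$.

Given $r\ge1$, numbers $x_k$ as in \eqref{eq:path} and $0=a_0<a_1<\dots<a_r=1$, let $\Delta_k=\xi'(a_{k+1})-\xi'(a_k)$. Define functions on $\cM$ by $\Phi_r(\mu)=J_\alpha(\delta_1,\mu)$ and
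\begin{equation}\label{eq:limrec}
\Phi_k(\mu)=\sup_{\nu\in\cM}\Big\{\Phi_{k+1}\big(\Delta_k^{1/2}\cdot\nu\big)-\frac1{x_k}\Big(I_\alpha(\nu)+\frac{m_2(\mu)}{2\Delta_k}-J_\alpha\big(\Delta_k^{-1/2}\cdot\mu,\nu\big)\Big)\Big\}.
\end{equation}

\begin{theo}\label{theo:limit}
Assume \eqref{eq:frames}, $n\le N$ and $n/N\to\alpha\in(0,1]$. Then
\[
\lim_{N\to\infty}F_N=\inf_{r,(x_k),(a_k)}\Big\{\Phi_0(\delta_0)-\frac12\sum_{k=0}^{r-1}x_k\big(\theta(a_{k+1})-\theta(a_k)\big)\Big\}.
\]
\end{theo}

\rem If $\alpha=1$, a quadratic term may be added without changing the limit. Indeed, with $g=(g_{i_1,i_2})$, the sum $\sum_jH_{N,2}(\sigma(j))$ differs from $\sqrt N\tr g$ by at most $\sqrt N(N-n)\|g\|_{\op}$.

\medskip
Let $f_\alpha(\beta)$ be the limit in Theorem~\ref{theo:limit} for the Hamiltonian $\beta H_N$. Let $f_0(\beta)$ and $E_0$ be the limiting free energy and ground state energy of a single copy. Any fixed number of orthogonal copies has free energy $f_0(\beta)$ per copy \cite{Subag}. This fails for extensively many copies.

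\begin{theo}\label{theo:strict}
Under the assumptions of Theorem~\ref{theo:limit}, the limit $E_\alpha=\lim_N\frac1{nN}\E\max_\Sigma H_N$ exists, and
\[
E_\alpha=\lim_{\beta\to\infty}\frac{f_\alpha(\beta)}{\beta}<E_0 .
\]
Moreover $f_\alpha(\beta)\le f_0(\beta)$ for all $\beta>0$, with strict inequality for all large $\beta$.
\end{theo}

\subsection{Outline of the Paper}
Section~\ref{sec:interp} sets up the interpolation. Section~\ref{sec:conc} contains the concentration estimate, which is the core of the paper. The two bounds in Theorem~\ref{theo:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Theorems~\ref{theo:limit} and~\ref{theo:strict} are proved in Sections~\ref{sec:limit} and~\ref{sec:strict}.

\section{The Tilted Measure and Guerra's Interpolation}\label{sec:interp}

When proving estimates at fixed $N$, we assume that only finitely many degrees occur. This loses no generality. Our constants do not depend on the largest degree, and as a truncation of the mixture is removed, $F_N$, $\Xi(\pi)$ and $\xi'(\pi)$ converge uniformly in $\pi\in\Pi_Q$. So does $\Psi_N(\xi'(\pi))$, by Lemma~\ref{lem:deriv} with $t=0$.

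For $t\in[0,1]$ and $q\in\Pi$, put
\[
Y_0=H^{\rm low}+\sqrt t\,H^{\rm high}+(z_0,\cdot),\qquad Y_k=(z_k,\cdot)\quad(1\le k\le r),
\]
and
\[
\varphi(t,q)=\frac1{nN}\E X_0(Y_0)-\frac{t\,\Xi(Q)+(q_r,Q)}{2n}.
\]
Then $\varphi(0,q)=\Psi_N(q)$ and $\varphi(1,0)=F_N-\Xi(Q)/(2n)$.

Write $Y_k(\sigma)=(g_k,u_k(\sigma))$, where the $g_k$ are independent finite-dimensional standard Gaussian vectors and the $u_k$ are continuous. Any representation with the correct covariances may be used. Let
\[
w_k=x_k-x_{k-1},\qquad S_k=Y_0+\dots+Y_k,\qquad V(g)=\sum_{k=0}^rw_kX_k(S_k).
\]
Let $\bP$ be the law of $(\sigma,g)$ whose density with respect to the product of $\lambda$ and the Gaussian measure is
\begin{equation}\label{eq:density}
\exp\big(S_r(\sigma)-V(g)\big)=e^{S_r(\sigma)-X_r(S_r)}\prod_{k<r}e^{x_k(X_{k+1}(S_{k+1})-X_k(S_k))}.
\end{equation}
By \eqref{eq:rec}, the factors on the right are the successive conditional densities of $g_1,\dots,g_r$ and $\sigma$. We write $\bE$ for expectation under $\bP$. Let $\cG_k$ be the $\sigma$-field generated by $g_0,\dots,g_k$, with $\cG_{-1}$ trivial, and let $\mu_k$ be the conditional law of $\sigma$ given $\cG_k$.

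Differentiating \eqref{eq:rec} in the direction of a continuous function $h$ gives $DX_k(S_k)[h]=\mu_k(h)$ and
\[
D^2X_k(S_k)[h,h]=\bE\big[D^2X_{k+1}(S_{k+1})[h,h]\mid\cG_k\big]+x_k\Var\big(\mu_{k+1}(h)\mid\cG_k\big).
\]
Since $D^2X_r(S_r)[h,h]=\Var_{\mu_r}(h)$ and $0<x_k\le1$, backward induction yields
\begin{equation}\label{eq:hess}
0\le D^2X_k(S_k)[h,h]\le\Var_{\mu_k}(h).
\end{equation}
In particular $V$ is convex. As $S_r(\sigma)$ is linear in $g$, the law of $(g_{k+1},\dots,g_r)$ given $(\sigma,\cG_k)$ has a log-concave density with respect to the standard Gaussian measure. Gaussian integration by parts gives, for $-1\le k<r$,
\begin{equation}\label{eq:ibp}
\bE[g_{k+1}\mid\sigma,\cG_k]=u_{k+1}(\sigma)-\sum_{l>k}w_l\,\bE[\mu_l(u_{k+1})\mid\sigma,\cG_k].
\end{equation}

Given $(\sigma,g)$, sample $\tau^k$ from $\mu_k$, and put
\[
R^k=R(\sigma,\tau^k),\qquad \pi_k=\bE R^k,\qquad m_k=\bE[\sigma\mid\cG_k]/\sqrt N .
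\]
Given $\cG_k$, the configurations $\sigma$ and $\tau^k$ are independent with law $\mu_k$, so $\pi_k=\bE\, m_k^\trans m_k$. Since $(m_k)$ is a martingale, $0\le\pi_0\le\dots\le\pi_r\le Q$. We call the resulting element of $\Pi_Q$ the \emph{mean overlap path}. Finally, the law of $(\sigma,\tau^k)$ is $O(N)$-invariant, so transitivity implies that
\begin{equation}\label{eq:indep}
R^k\text{ is independent of }\sigma .
\end{equation}

\begin{lem}\label{lem:deriv}
Along a segment in $[0,1]\times\Pi$ with velocity $(\dot t,\dot q)$, written on a common partition, $\varphi$ is continuously differentiable up to the endpoints, and
\[
\dot\varphi=-\frac1{2n}\sum_{k=0}^rw_k\Big(\dot t\;\bE\,\Xi(R^k)+(\dot q_k,\pi_k)\Big).
\]
\end{lem}

\begin{proof}
Represent the fields at the point $a\in(0,1)$ of the segment by $u_k=(\sqrt{1-a}\,u_k^0,\sqrt a\,u_k^1)$, where $u_k^0$ and $u_k^1$ represent the endpoints. Then
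\[
\sum_{l\le k}(\dot u_l(\sigma),u_l(\tau))=\frac N2\Big(\dot t\,\Xi(R(\sigma,\tau))+(\dot q_k,R(\sigma,\tau))\Big).
\]
By the chain rule and \eqref{eq:ibp}, the derivative of $\E X_0(Y_0)$ is
\[
\sum_l\bE(g_l,\dot u_l(\sigma))=\sum_l\bE(\dot u_l(\sigma),u_l(\sigma))-\sum_kw_k\sum_{l\le k}\bE(\dot u_l(\sigma),u_l(\tau^k)).
\]
The first sum cancels the derivative of the correction term in $\varphi$, and the second gives the formula. Both $\varphi$ and the right side of the formula are continuous in $a\in[0,1]$.
\end{proof}

In the even case this gives Guerra's bound \cite{Guerra,PT}.

\begin{lem}\label{lem:guerra}
If $\beta_p(j)=0$ for all odd $p>2d$ and all $j$, then $F_N\le\sP_N(\pi,\xi'(\pi))$ for every $\pi\in\Pi_Q$.
\end{lem}

\begin{proof}
Here $\Xi$ is convex, so $\Xi(R)-(\xi'(A),R)\ge\Xi(A)-(\xi'(A),A)$. By Lemma~\ref{lem:deriv}, the derivative of $t\mapsto\varphi(t,(1-t)\xi'(\pi))$ is at most $\frac1{2n}\int\big((\xi'(\pi),\pi)-\Xi(\pi)\big)$. Integrate over $t$.
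\end{proof}

\section{Perturbation and Concentration of the Overlap}\label{sec:conc}

We fix the parameters
\[
\delta=\Big(\frac{\log N}N\Big)^{1/12},\qquad s=\lceil1/\delta\rceil,\qquad M=s^4,\qquad \rho^2=s^7\log N .
\]
Let $\Pi^M\subset\Pi$ be the set of paths on the uniform partition $x_k=(k+1)/M$, $0\le k\le r=M-1$. Define $q^*\in\Pi^M$ by $q_k^*=k\rho^2I/N$. For $q\in\Pi^M$, let
\[
\varphi^*(t,q)=\varphi(t,q+q^*),
\]
and let $\pi^{t,q}\in\Pi^M\cap\Pi_Q$ be the mean overlap path at $(t,q+q^*)$. Since $s\le2/\delta$, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:cost}
|\varphi^*(t,q)-\varphi(t,q)|\le\frac{M\rho^2}{2N}=\frac{s^{11}\delta^{12}}2\le L\delta .
\end{equation}
In this section, $\bP$ is the measure associated with $(t,q+q^*)$. We will prove the following estimate.

\begin{lem}\label{lem:conc}
For all $t\in[0,1]$ and $q\in\Pi^M$,
\[
\frac1M\sum_{k=0}^r\bE\big|\Xi(R^k)-\Xi(\pi_k)\big|\le Ln\delta .
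\]
\end{lem}

Together with Lemma~\ref{lem:deriv}, it shows that along any segment in $[0,1]\times\Pi^M$,
\begin{equation}\label{eq:HJ}
\Big|\dot\varphi^*+\frac1{2n}\int\Big(\dot t\;\Xi(\pi^{t,q})+(\dot q,\pi^{t,q})\Big)\Big|\le L\delta\,|\dot t| .
\end{equation}

We use two inequalities of Brascamp and Lieb \cite[Theorems 4.1 and 5.1]{BL}. If $g$ has density proportional to $\exp(-|g|^2/2-U(g))$ with $U$ smooth and convex, then for smooth $f$, unit vectors $e$ and $b\ge2$,
\begin{equation}\label{eq:BL}
\Var f(g)\le\E\big(\nabla f,(I+\nabla^2U)^{-1}\nabla f\big),\qquad \|(e,g-\E g)\|_{L^b}\le\sqrt b .
\end{equation}

\subsection{A Bound in the Supremum Norm}
Let $m_{k,j}=\mu_k(\hs_j)$ be the $j$th column of $m_k$. The next lemma rests on the fact that the perturbation at level $k+1$ acts as a noisy observation of $\hs_j$. This is in the spirit of stochastic localization \cite{Eldan}, although under $\bP$ the noise is not Gaussian.

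\begin{lem}\label{lem:sup}
Let $k<r$ and $j\le n$. For every value of $(g_0,\dots,g_k)$ and all unit vectors $e_1,\dots,e_n\in\R^N$,
\[
\int\max_{i\le n}(e_i,\hs_j-m_{k,j})^2\,d\mu_k(\sigma)\le2\,\bE\big[|m_{k+1,j}-m_{k,j}|^2\mid\cG_k\big]+\frac{L}{s^7x_k^4}.
\]
\end{lem}

\begin{proof}
All expectations and norms in this proof are conditional on $\cG_k$. Because of $q^*$, we can represent $Y_{k+1}$ as the sum of $\rho\sum_{i\le n}(\eta_i,\hs_i)$ and an independent field, where the standard Gaussian vectors $\eta_i\in\R^N$ are blocks of $g_{k+1}$. Fix a unit vector $e$ and let
\[
h=(e,\hs_j),\qquad y=(e,\eta_j),\qquad Z=h-\frac{y}{\rho x_k}.
\]
For $l>k$ the variable $y$ is $\cG_l$-measurable, so $\mu_l(h)=y/(\rho x_k)+\bE[Z\mid\cG_l]$. Since $\sum_{l>k}w_l=1-x_k$, identity \eqref{eq:ibp} becomes
\[
\frac{\bE[y\mid\sigma]}\rho=h-\frac{1-x_k}{\rho x_k}\,\bE[y\mid\sigma]-\sum_{l>k}w_l\,\bE\big[\bE[Z\mid\cG_l]\mid\sigma\big].
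\]
Rearranging,
\[
\bE[Z\mid\sigma]=\sum_{l>k}w_l\,\bE\big[\bE[Z\mid\cG_l]\mid\sigma\big].
\]
Hence $\|\bE[Z\mid\sigma]\|_{L^b}\le(1-x_k)\|Z\|_{L^b}$ for $b\ge2$. On the other hand, the second inequality in \eqref{eq:BL}, applied to $y$ given $\sigma$, shows that $\|Z-\bE[Z\mid\sigma]\|_{L^b}\le\sqrt b/(\rho x_k)$. As $\|Z\|_{L^b}$ is finite, we get $\|Z\|_{L^b}\le\sqrt b/(\rho x_k^2)$. Therefore
\[
\|(e,\hs_j-m_{k+1,j})\|_{L^b}=\|Z-\bE[Z\mid\cG_{k+1}]\|_{L^b}\le\frac{2\sqrt b}{\rho x_k^2}.
\]
Take $b=2+2\log n$, which is at most $L\log N$ because $n\le KN^d$. Then
\[
\bE\max_{i\le n}(e_i,\hs_j-m_{k+1,j})^2\le n^{2/b}\frac{4b}{\rho^2x_k^4}\le\frac L{s^7x_k^4},
\]
and the triangle inequality finishes the proof.
\end{proof}

\subsection{Fluctuations Due to the Disorder}
The following is a version of the variance bound of Aronow and Lopatto \cite[Proposition 2.2]{AL} for a general observable.

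\begin{lem}\label{lem:var}
For every set $B\subset\{0,\dots,r\}$, every continuous $h:\Sigma\to\R$ and every $\sigma\in\Sigma$,
\[
\Var\Big(\sum_{l\in B}w_l\mu_l(h)\Bigm|\sigma\Big)\le\sum_{l\in B}w_l\,\bE[\Var_{\mu_l}(h)\mid\sigma].
\]
\end{lem}

\begin{proof}
Let $f(g)=\sum_{l\in B}w_l\mu_l(h)$. For a direction $a=(a_0,\dots,a_r)$, put $h_l=\sum_{k\le l}(a_k,u_k)$. Then
\[
\partial_af=\sum_{l\in B}w_lD^2X_l(S_l)[h,h_l],\qquad \partial_a^2V=\sum_{l=0}^rw_lD^2X_l(S_l)[h_l,h_l].
\]
The Cauchy--Schwarz inequality and \eqref{eq:hess} give
\[
\big(\nabla f,(I+\nabla^2V)^{-1}\nabla f\big)=\sup_{a\ne0}\frac{(\partial_af)^2}{|a|^2+\partial_a^2V}\le\sum_{l\in B}w_l\Var_{\mu_l}(h).
\]
Now apply the first inequality in \eqref{eq:BL} to the law of $g$ given $\sigma$, which is read off from \eqref{eq:density}.
\end{proof}

Since $\sigma$ is fixed in this lemma, the function $h$ may depend on it.

\subsection{Proof of Lemma~\ref{lem:conc}}
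Fix $j\le n$. Let $\chi(a)=a|a|^d$. For real $a$ and $b$,
\begin{equation}\label{eq:chi}
\tfrac12\max(|a|,|b|)^d|a-b|\le|\chi(a)-\chi(b)|\le(d+1)\max(|a|,|b|)^d|a-b| .
\end{equation}
For $y$ in the unit ball of $\R^N$, define $\Lambda(y)=\big(\chi((\hs_i,y))\big)_{i\le n}\in\R^n$. By \eqref{eq:chi} and \eqref{eq:hyp},
\begin{equation}\label{eq:Lambda}
|\Lambda(y)-\Lambda(y')|^2\le L\max_{i\le n}(\hs_i,y-y')^2\le L|y-y'|^2 .
\end{equation}
So $\chi$ turns a bound in the supremum norm into a bound in the Euclidean norm, with no factor of $n$.

\medskip\noindent\textit{Step 1: One level.} Let
\[
U_k=\Lambda(\hat\tau_j^k)=\big(\chi(R^k_{ij})\big)_{i\le n},\qquad \tilde U_k=\Lambda(m_{k,j}).
\]
Put $\eps_k=\bE|m_{k+1,j}-m_{k,j}|^2+s^{-7}x_k^{-4}$ for $k<r$, and $\eps_r=1$. Given $(\sigma,g)$, the configuration $\tau^k$ has law $\mu_k$. We may therefore apply Lemma~\ref{lem:sup} to $\tau^k$ with $e_i=\hs_i$. With \eqref{eq:Lambda}, this gives
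\begin{equation}\label{eq:onelevel}
\bE|U_k-\tilde U_k|^2\le L\eps_k,
\end{equation}
the case $k=r$ being trivial. The martingale $(m_{k,j})_k$ stays in the unit ball, and $\sum_{k\ge s^3}x_k^{-4}\le M^4/(3s^9)=s^7/3$. Hence
\begin{equation}\label{eq:sumeps}
\sum_{k=s^3}^r\eps_k\le3 .
\end{equation}

\medskip\noindent\textit{Step 2: A block of levels.} Split $\{s^3,\dots,r\}$ into $s^2-s$ blocks of $s^2$ consecutive integers. For a block $B$, let
\[
\eps_B=\sum_{l\in B}\eps_l,\qquad \bar U=\frac1{s^2}\sum_{l\in B}\bE[U_l\mid\sigma,g].
\]
For $k,l\in B$, \eqref{eq:Lambda} and the orthogonality of martingale increments give $\bE|\tilde U_k-\tilde U_l|^2\le L\eps_B$. By Jensen's inequality and \eqref{eq:onelevel}, $\bE|\bE[U_l\mid\sigma,g]-\tilde U_l|^2\le L\eps_l$. It follows that
\begin{equation}\label{eq:toblock}
\bE|U_k-\bar U|^2\le L\eps_B\qquad(k\in B).
\end{equation}

Since $w_l=s^{-4}$, the $i$th coordinate of $\bar U$ is $s^2\sum_{l\in B}w_l\mu_l(h_i)$, where $h_i(\tau)=\chi((\hs_i,\hat\tau_j))$. Apply Lemma~\ref{lem:var} to each coordinate and sum over $i$. A variance is at most the mean square distance to any point, so
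\[
\bE\big|\bar U-\bE[\bar U\mid\sigma]\big|^2\le\sum_{l\in B}\bE\sum_{i\le n}\Var_{\mu_l}(h_i)\le\sum_{l\in B}\bE|U_l-\tilde U_l|^2\le L\eps_B .
\]
By \eqref{eq:indep}, $\bE[\bar U\mid\sigma]$ is deterministic. Combining this with \eqref{eq:toblock}, we find that if $k\in B$ and $R'$ is an independent copy of $R^k$, then
\begin{equation}\label{eq:chiconc}
\bE\sum_{i\le n}\big(\chi(R^k_{ij})-\chi(R'_{ij})\big)^2\le L\eps_B .
\end{equation}

\medskip\noindent\textit{Step 3: From $\chi$ to $\Xi$.} Let $\omega(a,b)=a^{2d}|a-b|+|a-b|^{2d+1}$, which is convex in $b$. By \eqref{eq:xibounds} and \eqref{eq:chi}, for $a,b\in[-1,1]$,
\[
|\xi_{ij}(a)-\xi_{ij}(b)|\le L\omega(a,b),\qquad \omega(a,b)\le L\max(|a|,|b|)^d|\chi(a)-\chi(b)| .
\]
We use Jensen's inequality in $R'$, and then the Cauchy--Schwarz inequality with \eqref{eq:hyp} and \eqref{eq:chiconc}. For $k\in B$ this gives
\[
\bE\sum_{i\le n}\big|\xi_{ij}(R^k_{ij})-\xi_{ij}((\pi_k)_{ij})\big|\le L\,\bE\sum_{i\le n}\omega(R^k_{ij},R'_{ij})\le L\eps_B^{1/2}.
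\]
There are at most $s^2$ blocks, so \eqref{eq:sumeps} implies $\sum_B\eps_B^{1/2}\le\sqrt3\,s$. Thus
\[
\frac1M\sum_{k\ge s^3}\bE\sum_{i\le n}\big|\xi_{ij}(R^k_{ij})-\xi_{ij}((\pi_k)_{ij})\big|\le\frac Ls .
\]
Now sum over $j$. The levels $k<s^3$ contribute at most $Ln/s$, by \eqref{eq:xibounds} and $0\le\Xi(\pi_k)\le\Xi(Q)$. Since $1/s\le\delta$, the lemma follows. \qed

\section{Upper Bound --- Optimizing the Linear Field}\label{sec:upper}

This section and the next adapt the argument of \cite[Section 6]{BCHIM}, with constants independent of $n$. For $q\in\Pi$, let $\bar q\in\Pi^M$ be obtained by averaging $q$ over each cell of the uniform partition.

\begin{lem}\label{lem:upper}
For every $\pi\in\Pi_Q$, we have $F_N\le\sup_{q\in\Pi}\sP_N(\pi,q)+L\delta$.
\end{lem}

\begin{proof}
We may assume that $C_\pi=\sup_{q\in\Pi}\{\Psi_N(q)+\frac1{2n}\int(q,\pi)\}$ is finite. For $\eta>0$, let
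\[
G(t)=\sup_{q\in\Pi^M}\Big\{\varphi^*(t,q)+\frac1{2n}\int(q,\bar\pi-\eta I)\Big\}.
\]
We have $|\partial_t\varphi^*|\le L$, and $\int(q,\bar\pi)=\int(q,\pi)$ for $q\in\Pi^M$. So the expression in braces is at most $C_\pi+L-\frac\eta{2n}\int\tr q$. Hence the supremum is attained, and $G$ is Lipschitz. By \eqref{eq:cost},
\begin{equation}\label{eq:ends}
G(0)\le C_\pi+L\delta,\qquad G(1)\ge\varphi^*(1,0)\ge F_N-\frac{\Xi(Q)}{2n}-L\delta .
\end{equation}

Let $t\in(0,1)$ be a point of differentiability of $G$, let $q$ be a maximizer, and put $\pi'=\pi^{t,q}$. Then $G'(t)=\partial_t\varphi^*(t,q)$. The path
\[
\kappa=\int_0^1\xi'\big(a\pi'+(1-a)\bar\pi\big)\,da
\]
belongs to $\Pi^M$ and satisfies $\tr\kappa\le Ln$. Since $q+\eps\kappa\in\Pi^M$ for $\eps\ge0$, the optimality of $q$ and Lemma~\ref{lem:deriv} give $\int(\kappa,\bar\pi-\eta I-\pi')\le0$. Therefore
\[
\int\big(\Xi(\pi')-\Xi(\bar\pi)\big)=\int(\kappa,\pi'-\bar\pi)\ge-Ln\eta,
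\]
and \eqref{eq:HJ} yields $G'(t)\le-\frac1{2n}\int\Xi(\bar\pi)+L(\delta+\eta)$.

On each cell, both $\pi$ and $\bar\pi$ lie between the first and last values of $\pi$ on that cell. As $\Xi$ is monotone, a telescoping sum gives $|\int\Xi(\bar\pi)-\int\Xi(\pi)|\le\Xi(Q)/M\le Ln\delta$. We integrate the bound on $G'$, use \eqref{eq:ends}, and let $\eta\to0$.
\end{proof}

\section{Lower Bound --- Concavity in the Covariance}\label{sec:lower}

\begin{lem}\label{lem:lower}
For every $q\in\Pi$, we have $F_N\ge\sP_N(\pi^{1,0},q)-L\delta$.
\end{lem}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} imply \eqref{eq:hopf}. Lemma~\ref{lem:guerra} and Lemma~\ref{lem:lower} with $q=\xi'(\pi^{1,0})$ imply \eqref{eq:parisi}. So this lemma completes the proof of Theorem~\ref{theo:main}. It rests on the following fact.

\begin{lem}\label{lem:concave}
The function $\varphi$ is concave on $[0,1]\times\Pi$.
\end{lem}

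For finite configuration spaces with a transitive symmetry, this is due to \cite[Theorem 5.1 and Proposition 5.5]{BCHIM}, where the truncation in Step~1 below also appears. Since $\Sigma$ is not finite, we include a proof. It uses Pr\'ekopa's theorem \cite{Pre}, that marginals of log-concave functions are log-concave.

\begin{proof}
Fix a segment, written on a common partition and parametrized by $a\in[0,1]$. The correction term in $\varphi$ is affine, so we must show that $\E X_0(Y_0)$ is concave in $a$.

\medskip\noindent\textit{Step 1: Truncated cascades.} Let $(v_\gamma)_{\gamma\in\N^r}$ be the Ruelle probability cascade with parameters $x_0,\dots,x_{r-1}$. Thus $v_\gamma$ is proportional to $\exp\sum_{k=1}^ry_{\gamma|k}$, where the children of each vertex at depth $k$ carry, in decreasing order, the points of an independent Poisson process of intensity $x_ke^{-x_ky}dy$. Attach to each vertex $\gamma|k$ an independent copy $Y_{\gamma|k}$ of $Y_k$. By \cite[Theorem 2.9]{PBook},
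\begin{equation}\label{eq:RPC}
\E X_0(Y_0)=\E\log\sum_{\gamma}v_\gamma Z_\gamma,\qquad Z_\gamma=\int\exp\Big(Y_0+\sum_{k=1}^rY_{\gamma|k}\Big)d\lambda .
\end{equation}
Restrict the sum to $\{1,\dots,m\}^r$ and renormalize the weights. As $m\to\infty$ the sum converges almost surely. By Jensen's inequality, its mean and the mean of its inverse are at most $\E Z_\gamma$ and $\E Z_\gamma^{-1}$. So its logarithm converges in $L^1$, and it suffices to treat a fixed $m$.

We may list the $m$ retained points below each vertex in uniformly random order. Their joint density is then proportional to $\exp(-x_k\sum_iy_i-\max_ie^{-x_ky_i})$, which is log-concave. We obtain a Hamiltonian $\mathcal H$ on $\Omega=\Sigma\times\{1,\dots,m\}^r$ with two properties. It is a linear function of a random vector with a log-concave density. Its law is invariant under the product of $O(N)$ and the automorphism group of the tree, a compact group that acts transitively on $\Omega$.

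Let $\omega^1,\omega^2,\dots$ be replicas from its Gibbs measure. In the rest of the proof, $\E$ averages over both the disorder and the replicas, and $\E_{12}$ is the conditional expectation given $(\omega^1,\omega^2)$. Let $C$ be the derivative in $a$ of the covariance of the Gaussian part of $\mathcal H$. It is a bounded, symmetric, invariant kernel with constant diagonal. Write $C_{12}=C(\omega^1,\omega^2)$, and similarly for other functions. Two Gaussian integrations by parts show that the second derivative of the expected log partition function at $a\in(0,1)$ is $-D/2$, where
\[
D=\E\big(C_{12}^2-4C_{12}C_{13}+3C_{12}C_{34}\big).
\]
We have to show that $D\ge0$.

\medskip\noindent\textit{Step 2: Pr\'ekopa's theorem.} Fix $\omega^1,\omega^2$ and a bounded function $h$ on $\Omega$. Let $p_\eps$ be the Gibbs density of $\mathcal H+\eps h$. The product $p_\eps(\omega^1)p_\eps(\omega^2)$ is jointly log-concave in $\eps$ and the disorder, so its average over the disorder is log-concave in $\eps$. The second derivative of the logarithm of this average at $\eps=0$ is
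\[
4\big(\E_{12}h_3h_4-(\E_{12}h_3)^2\big)-2\,\E_{12}(h_3^2-h_3h_4).
\]
Hence
\begin{equation}\label{eq:prekopa}
\E_{12}(h_3^2-3h_3h_4)\ge-2(\E_{12}h_3)^2 .
\end{equation}

Let $A$ be a bounded antisymmetric kernel on $\Omega$ and put $T_{123}=A_{12}+A_{23}+A_{31}$. We apply \eqref{eq:prekopa} with $h_3=C_{13}-C_{23}+T_{123}$ and take expectations. On the left, the terms quadratic in $C$ sum to $2D$. Each mixed term vanishes, because some transposition of replicas fixes its factor $C$ and changes the sign of its factor $T$. For instance, use $1\leftrightarrow3$ for $C_{13}T_{123}$ and $2\leftrightarrow4$ for $C_{13}T_{124}$. The terms quadratic in $T$ cancel: multiplying the identity $T_{123}=T_{124}+T_{234}+T_{314}$ by $T_{123}$ gives $\E T_{123}^2=3\,\E T_{123}T_{124}$. Therefore
\begin{equation}\label{eq:Dbound}
D\ge-\E\big(b_{12}+(\cL A)_{12}\big)^2,\qquad b_{12}=\E_{12}(C_{13}-C_{23}),\quad(\cL A)_{12}=\E_{12}T_{123}.
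\end{equation}

\medskip\noindent\textit{Step 3: Choice of $A$.} Consider the Hilbert space of antisymmetric kernels that are square integrable for the law of $(\omega^1,\omega^2)$. It contains $b$, and the bounded kernels are dense in it. The operator $\cL$ is bounded on this space. It is self-adjoint, because $\E A'_{12}(\cL A)_{12}=\frac13\E T'_{123}T_{123}$, where $T'$ is built from $A'$. By \eqref{eq:Dbound}, it suffices to show that $b$ lies in the closure of the range of $\cL$, that is, $b\perp\ker\cL$.

If $\cL A=0$, then $T_{123}=0$ almost surely. The law of three replicas is equivalent to a product measure, so by Fubini's theorem $A_{12}=f(\omega^1)-f(\omega^2)$ for some measurable $f$. Truncating $f$ does not increase $|A|$, so by dominated convergence we may assume that $f$ is bounded. By invariance and transitivity, $\omega^1$ is independent of $(C_{13},C_{23})$. Thus
\[
\E\, b_{12}A_{12}=2\,\E\big[f(\omega^1)(C_{13}-C_{23})\big]=2\,\E f(\omega^1)\;\E(C_{13}-C_{23})=0 .\qedhere
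\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $\pi=\pi^{1,0}$, and first let $q\in\Pi^M$. By Lemma~\ref{lem:concave}, $\varphi^*$ lies below its tangent at $(1,0)$ on the segment from $(1,0)$ to $(0,q)$. By \eqref{eq:HJ},
\[
\varphi^*(0,q)\le\varphi^*(1,0)+\frac1{2n}\int\big(\Xi(\pi)-(q,\pi)\big)+L\delta .
\]
With \eqref{eq:cost}, this is the claim for $q\in\Pi^M$.

For general $q\in\Pi$ we have $\int(q,\pi)=\int(\bar q,\pi)$, so it remains to check that $\Psi_N(q)\le\Psi_N(\bar q)$. By Lemma~\ref{lem:deriv}, the derivative of $\Psi_N$ at any point of the segment from $q$ to $\bar q$ is $\frac1{2n}\int(q-\bar q,\pi')$ for some $\pi'\in\Pi_Q$. Both $q$ and $\pi'$ are monotone, so on each cell $J$,
\[
\int_J(q-\bar q,\pi')=\frac M2\int_J\int_J\big(q(x)-q(x'),\pi'(x)-\pi'(x')\big)\,dx\,dx'\ge0 .\qedhere
\]
\end{proof}

\section{The Limit --- Rectangular Spherical Integrals}\label{sec:limit}

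From now on we assume \eqref{eq:frames}. We first reduce the formula to scalar paths. For a nondecreasing step function $a:(0,1]\to[0,1]$, let
\[
\sP_N(a)=\sP_N\big(aI,\xi'(a)I\big)=\Psi_N\big(\xi'(a)I\big)+\frac{\xi(1)}2+\frac12\int\theta(a).
\]
By Lemma~\ref{lem:deriv},
\begin{equation}\label{eq:Plip}
|\sP_N(a)-\sP_N(a')|\le L\int|a-a'| .
\end{equation}

\begin{lem}\label{lem:scalar}
For $1\le n\le N$, we have $|F_N-\inf_a\sP_N(a)|\le L\delta'$, where $\delta'=\delta$ if $n=1$ and $\delta'=\delta+n^{-1/2}$ otherwise.
\end{lem}

\begin{proof}
If $q\in\Pi^M$ takes values in the multiples of $I$, the system at $(t,q+q^*)$ is invariant in law under permutations of the copies. So each value of $\pi^{t,q}$ has equal diagonal entries and equal off-diagonal entries. Since $0\le\pi^{t,q}\le I$, the latter are at most $(n-1)^{-1/2}$ in absolute value. Let $a^{t,q}$ be the path of diagonal entries. As $|\xi(b)|\le L|b|^3$ for $|b|\le1$,
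\begin{equation}\label{eq:diag}
\big|n^{-1}\Xi(\pi^{t,q})-\xi(a^{t,q})\big|\le L\delta' .
\end{equation}
Lemma~\ref{lem:lower} with $q=\xi'(a^{1,0})I$ now gives $F_N\ge\sP_N(a^{1,0})-L\delta'$.

For the upper bound, \eqref{eq:Plip} allows us to assume that $a$ is constant on the cells of the uniform partition. Put $q=(1-t)\xi'(a)I$. By \eqref{eq:HJ}, \eqref{eq:diag} and the convexity of $\xi$ on $[0,1]$,
\[
\frac d{dt}\varphi^*\big(t,(1-t)\xi'(a)I\big)\le\frac12\int\big(\xi'(a)a^{t,q}-\xi(a^{t,q})\big)+L\delta'\le\frac12\int\theta(a)+L\delta' .
\]
Integrating and using \eqref{eq:cost} gives $F_N\le\sP_N(a)+L\delta'$.
\end{proof}

Now let $n/N\to\alpha\in(0,1]$. We write $\nu_N\rightsquigarrow\nu$ for weak convergence with bounded second moments. It implies convergence in $W_1$.

The function $J_N$ is symmetric and depends only on singular values. Aligning the singular vectors of $A$ and $A'$, we get
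\begin{equation}\label{eq:Jlip}
|J_N(A,B)-J_N(A',B)|\le\min\Big\{W_2(\nu_A,\nu_{A'})\,m_2(\nu_B)^{1/2},\ W_1(\nu_A,\nu_{A'})\frac{\|B\|_{\op}}{\sqrt N}\Big\}.
\end{equation}
It follows that
\begin{equation}\label{eq:Jconv}
J_N(A_N,B_N)\to J_\alpha(\mu,\nu)\quad\text{if }W_2(\nu_{A_N},\mu)\to0\text{ and }\nu_{B_N}\rightsquigarrow\nu .
\end{equation}
Indeed, given $\eps\in(0,1)$, choose $\mu'$ and then $\nu'$, with bounded densities and compact supports in $(0,\infty)$, such that $W_2(\mu,\mu')\le\eps$ and $W_2(\nu,\nu')\le\eps/(1+\max\operatorname{supp}\mu')$. Replace $A_N$ by a matrix whose normalized singular values are quantiles of $\mu'$, using the first bound in \eqref{eq:Jlip}. Then do the same for $B_N$ and $\nu'$, using the second bound. The total error is $O(\eps)$ in the limit, and the theorem of \cite{GH} applies to the new matrices.

Fix $(x_k)$ and $0=a_0<\dots<a_r=1$. Consider the recursion \eqref{eq:rec} for the path $\xi'(a)I$, and write $X_k(A)$ for its value at the function $(A,\cdot)$.

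\begin{lem}\label{lem:limrec}
If $\nu_{A_N}\rightsquigarrow\mu$, then $X_k(A_N)/(nN)\to\Phi_k(\mu)$ for $0\le k\le r$.
\end{lem}

\begin{proof}
The measure $\lambda$ is invariant under $\sigma\mapsto U\sigma V$ for $U\in O(N)$ and $V\in O(n)$, and $\|\sigma\|_{\op}=\sqrt N$ on $\Sigma$. So $X_r$ depends only on singular values and is $\sqrt N$-Lipschitz for the trace norm. The recursion preserves both properties, whence
\begin{equation}\label{eq:Xlip}
|X_k(A)-X_k(A')|\le nN\,W_1(\nu_A,\nu_{A'}).
\end{equation}
Also $0\le X_k(0)\le nN\xi'(1)/2$, by Jensen's inequality.

For any $\sigma\in\Sigma$ we have $\nu_\sigma=\delta_1$ and $X_r(A)=nNJ_N(\sigma,A)$. So the case $k=r$ follows from \eqref{eq:Jconv}.

Assume the claim for $k+1$. By \eqref{eq:Xlip}, we may suppose that $\nu_{A_N}\to\mu$ in $W_2$. Write $z_{k+1}=\Delta_k^{1/2}z$, with $z$ standard Gaussian. Shifting $z$ gives
\[
\exp x_kX_k(A_N)=\E\exp\Big(x_kX_{k+1}(\Delta_k^{1/2}z)+\Delta_k^{-1/2}(A_N,z)-\frac{|A_N|^2}{2\Delta_k}\Big).
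\]
Replace $z$ by $UzV$ and average over $U$ and $V$. The right side becomes $\E\exp nNG_N(\nu_z)$, where
\[
G_N(\nu_z)=\frac{x_k}{nN}X_{k+1}(\Delta_k^{1/2}z)+J_N(\Delta_k^{-1/2}A_N,z)-\frac{m_2(\nu_{A_N})}{2\Delta_k}.
\]
By the induction hypothesis and \eqref{eq:Jconv}, if empirical measures $\nu_N$ satisfy $\nu_N\rightsquigarrow\nu$, then
\[
G_N(\nu_N)\to G(\nu):=x_k\Phi_{k+1}(\Delta_k^{1/2}\cdot\nu)+J_\alpha(\Delta_k^{-1/2}\cdot\mu,\nu)-\frac{m_2(\mu)}{2\Delta_k}.
\]
Consequently, for every $\eps>0$, each point $\nu$ of the weakly compact set $\cM_T=\{m_2\le T\}$ has a neighborhood in $\cM_T$ on which $|G_N-G(\nu)|\le\eps$ for all large $N$.

Moreover, $|G_N|\le C(1+m_2^{1/2})$ with $C$ independent of $N$, and $\E\exp(nNm_2(\nu_z)/4)=2^{nN/2}$. So for large $T$, both the probability of $\{\nu_z\notin\cM_T\}$ and the contribution of this event to $\E\exp nNG_N(\nu_z)$ are at most $e^{-nNT/8}$. As in Varadhan's lemma, we apply the large deviation principle for $\nu_z$ to one neighborhood for the lower bound, and to a finite cover of $\cM_T$ for the upper bound. This gives $x_kX_k(A_N)/(nN)\to\sup_{\cM}(G-I_\alpha)$, which equals $x_k\Phi_k(\mu)$ by \eqref{eq:limrec}.
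\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:limit}]
For a path with $0=a_0<\dots<a_r=1$ we have $z_0=0$. Summation by parts and Lemma~\ref{lem:limrec} give
\[
\sP_N(a)=\frac{X_0(0)}{nN}-\frac{\theta(1)}2+\frac12\int\theta(a)\ \longrightarrow\ \Phi_0(\delta_0)-\frac12\sum_{k=0}^{r-1}x_k\big(\theta(a_{k+1})-\theta(a_k)\big).
\]
For each $\eps>0$, finitely many such paths form an $\eps$-net in $L^1$ of all nondecreasing paths with values in $[0,1]$. By \eqref{eq:Plip}, the infimum over $a$ therefore commutes with the limit in $N$. Lemma~\ref{lem:scalar} completes the proof.
\end{proof}

\section{Comparison with a Fixed Number of Copies}\label{sec:strict}

To prove Theorem~\ref{theo:strict}, we compare the terms of order $\log\beta$ in $f_\alpha$ and $f_0$. They reflect the dimensions of the two configuration spaces. We start with a standard volume estimate.

\begin{lem}\label{lem:vol}
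For $Q=I$, $\sigma^*\in\Sigma$ and $0<\eps\le1$,
\[
\lambda\big(\|\sigma-\sigma^*\|_{\op}\le\eps\sqrt N\big)\ge50^{-nN}\eps^{\,nN-n(n+1)/2}.
\]
\end{lem}

\begin{proof}
All norms here are operator norms. Let $(O_i)$ be a maximal $\eps$-separated family in $\Sigma/\sqrt N$. By volume comparison, there is an $\eps$-separated family $(P_l)$ of at least $(2\eps)^{-n(n+1)/2}$ symmetric matrices with $\|P_l-I\|\le1/2$.

Suppose that $\|OP-O'P'\|\le\eta$ for members of these families. Then $\|P^2-P'^2\|\le3\eta$. Since $P(P-P')+(P-P')P'=P^2-P'^2$ and $P,P'\ge I/2$, we get $\|P-P'\|\le3\eta$, and then $\|O-O'\|\le8\eta$. So the products $O_iP_l$ are $\eps/8$-separated in a ball of radius $3/2$, and there are at most $(25/\eps)^{nN}$ of them. This bounds the number of $O_i$ by $50^{nN}\eps^{-nN+n(n+1)/2}$. The $\eps$-balls around the $O_i$ cover $\Sigma/\sqrt N$, and all $\eps$-balls have the same measure.
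\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:strict}]
Below, $C$ denotes a constant that depends only on $\xi$.

\medskip\noindent\textit{Step 1: $f_\alpha\le f_0$.} The set $\Sigma$ lies in the sphere of radius $\sqrt{nN}$ in $\R^{nN}$, whose uniform measure is the average of the images of $\lambda$ under $O(nN)$. For scalar paths, the laws of the $z_k$ are $O(nN)$-invariant. By \eqref{eq:RPC} and the concavity of the logarithm, $\sP_N(a)$ is at most the same functional for one copy in dimension $nN$. Applying Lemma~\ref{lem:scalar} to both systems, with mixture $\beta^2\xi$, gives $f_\alpha(\beta)\le f_0(\beta)$.

\medskip\noindent\textit{Step 2: A lower bound on $f_\alpha$.} Let $h=\sum_p\beta_pH_{N,p}$ and
\[
\Gamma=\sup_{|y|\le\sqrt N}\big(|\nabla h(y)|/\sqrt N+\|\nabla^2h(y)\|_{\op}\big).
\]
The expected injective norm of a standard Gaussian $p$-tensor is at most $p\sqrt N$, so $\E\Gamma\le C$. At a maximizer $\sigma^*$ of $H_N$ on $\Sigma$, the Lagrange condition reads $\nabla H_N(\sigma^*)=\sigma^*P$ with $P$ symmetric, and $|P|\le\Gamma\sqrt n$.

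Let $\sigma^*+A\in\Sigma$ with $\|A\|_{\op}\le\eps\sqrt N$. The constraint gives $\sigma^{*\trans}A+A^\trans\sigma^*=-A^\trans A$, so
\[
|(\nabla H_N(\sigma^*),A)|=\tfrac12|(P,A^\trans A)|\le\tfrac12\Gamma\eps^2nN .
\]
By Taylor's formula, $H_N(\sigma^*+A)\ge H_N(\sigma^*)-\Gamma\eps^2nN$. Let $e_N=\frac1{nN}\E\max_\Sigma H_N$, and let $F_N(\beta)$ be the free energy of $\beta H_N$. For $\beta\ge1$, Lemma~\ref{lem:vol} with $\eps=\beta^{-1/2}$ gives
\[
\beta e_N-\frac12\Big(1-\frac{n+1}{2N}\Big)\log\beta-C\le F_N(\beta)\le\beta e_N .
\]
By Theorem~\ref{theo:limit}, it follows that $e_N$ converges to $E_\alpha=\lim_{\beta\to\infty}f_\alpha(\beta)/\beta$, and that
\begin{equation}\label{eq:falpha}
f_\alpha(\beta)\ge\beta E_\alpha-\Big(\frac12-\frac\alpha4\Big)\log\beta-C .
\end{equation}

\medskip\noindent\textit{Step 3: An upper bound on $f_0$.} By the Crisanti--Sommers formula \cite{Tal,WKC},
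\[
f_0(\beta)\le\frac12\Big(\beta^2\int_0^1\xi''\zeta+\int_0^{b}\frac1\zeta+\log(1-b)\Big)
\]
whenever $0\le b<1$ and $\zeta$ is concave and nonincreasing on $[0,1]$ with $\zeta(t)=1-t$ on $[b,1]$. By its zero-temperature version \cite{ChenSen,JT},
\[
E_0=\inf_\psi\frac12\int_0^1\Big(\xi''\psi+\frac1\psi\Big),
\]
over positive, continuous, concave and nonincreasing $\psi$ on $[0,1]$. Such a function satisfies $\psi(t)\ge(1-t)\psi(0)$, so $\int\xi''\psi\ge\psi(0)\xi(1)$. We may therefore restrict the infimum to $\psi(0)\le C$.

For $\beta>C$, the function $\zeta(t)=\min(\psi(t)/\beta,1-t)$ is admissible, with $b$ the unique solution of $1-b=\psi(b)/\beta$. Since $1-b\le C/\beta$, optimizing over $\psi$ gives
\begin{equation}\label{eq:f0}
f_0(\beta)\le\beta E_0-\frac12\log\beta+C .
\end{equation}

\medskip\noindent\textit{Step 4: Conclusion.} Step~1, \eqref{eq:falpha} and \eqref{eq:f0} give $\beta(E_0-E_\alpha)\ge\frac\alpha4\log\beta-C$ for all large $\beta$. Hence $E_\alpha<E_0$. Since $f_0(\beta)/\beta\to E_0$ and $f_\alpha(\beta)/\beta\to E_\alpha$, we also have $f_\alpha(\beta)<f_0(\beta)$ for large $\beta$.
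\end{proof}

\rem Lemma~\ref{lem:vol} also shows why the quadratic term is kept inside $\Psi_N$ when $d=1$. Take $n=N$, $Q=I$ and the pure $2$-spin model with $\beta_2(j)=\beta$. Then $H_N$ is constant on $\Sigma$ and centered, so $F_N=0$. Suppose that we defined $\sP_N$ with $H^{\rm low}=0$ and $\Xi(A)=\beta^2|A|^2$. Since $\Xi(\pi)\le\beta^2\tr\pi$ for $0\le\pi\le I$, the constant path $q=\beta^2I$ would give, for every $\pi$,
\[
\sP_N(\pi,q)\ge\frac1{N^2}\E\log\int e^{\beta(z,\sigma)}d\lambda\ge\frac{\beta}{2N^{3/2}}\,\E\tr(z^\trans z)^{1/2}-\log100 .
\]
Here $z$ is a standard Gaussian matrix, and we used Lemma~\ref{lem:vol} with $\eps=1/2$ around the maximizer of $(z,\cdot)$. The right side is at least $c\beta-\log100$ for a universal $c>0$, so \eqref{eq:hopf} would fail for large $\beta$.

\end{document}
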